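\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sel}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{When is the double nearest neighbor rule\\ for spatial data consistent?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\\
The double nearest neighbor rule keeps the $k'$ sites closest to the prediction site, then averages the responses at the $k$ of them whose covariates are closest. We ask for which distributions of the sites it is consistent whatever the covariates and responses. The largest possible limiting error is computed exactly: it equals a geometric index of the site distribution. The index vanishes when the sites have a density, but it can equal one. There is even a noiseless problem on the unit square where either stage alone has error tending to zero, while the double rule has error tending to one. Thus no deterministic choice with $k\ll k'\ll n$ is universally consistent. Leave-one-out cross-validation over a range that includes bounded ratios $k'/k$ is shown to restore consistency.

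\section{Introduction}

A spatial observation can be close to another in two ways, through its location and through its covariates. Nonparametric methods for spatial data, developed from the work of \cite{tran} and \cite{bc}, have come to use both. \cite{dab} multiply a kernel on the sites by a kernel on the covariates. \cite{ahmed} replace the two bandwidths by nested nearest neighbor selections, first among the sites and then among the covariates. They obtain convergence rates on a lattice, for mixing fields with a Lipschitz regression function and a Lipschitz covariate density bounded away from zero. Their two applications use sites that do not form a full lattice, and the numbers of neighbors are chosen from the data.

The ordinary $k$-nearest neighbor ($k$-NN) rule needs no such regularity. For independent data in Euclidean space it is consistent under every distribution \citep{stone}, and \cite{younso} extend its consistency to mixing fields. It can fail in infinite dimension \citep{preiss,cg}. The complete separable metric spaces in which it never fails are now known to be those of sigma-finite Nagata dimension \citep{ckp,pestov}, and \cite{gpww} give conditions for a fixed feature distribution. These results concern a single ranking of the observations. The double rule uses two rankings, and the second keeps a vanishing fraction of what the first supplies. \cite{hatko} observed that a second selection can destroy consistency if it is allowed to look at the labels. Here it does not, and both distances are Euclidean, so one might expect Stone's theorem to carry over.

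We show that it does not, and we determine the extent of the failure. For every distribution of the sites, the worst limiting error over all covariates and responses equals the limiting proportion of sites whose spatial window is almost empty in its inner half. We are not aware of an earlier treatment of this question. The upper bound rests on a version of Stone's geometric lemma for nested selections. This lemma is deterministic, so it also gives consistency on the lattice with no density, smoothness or mixing condition on the covariates.

Section~\ref{model} defines the predictor. Section~\ref{main} gives its worst-case error and the lattice result. Section~\ref{class} treats classification and gives the example with error tending to one. Section~\ref{cv} deals with cross-validation, and Section~\ref{concl} concludes. All proofs are in the Appendix.

\section{Model and construction of the predictor}\label{model}

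Consider observations $Z_i=(S_i,X_i,Y_i)\in\R^N\times\R^d\times\R$, $0\le i\le n$, with distinct sites $S_i$, and integers $1\le k\le k'\le n$. We write $B(s,t)$ and $B^\circ(s,t)$ for closed and open Euclidean balls.

The \emph{window} $\V_i$ consists of the $k'$ indices $j\ne i$ whose sites are closest to $S_i$. The \emph{selected set} $\Sel_i$ consists of the $k$ indices in $\V_i$ whose covariates are closest to $X_i$. To break ties, each observation carries two uniform variables, one for each stage, independent of each other and of everything else. The two random bandwidths and the predictor are
\[
h_i=\max_{j\in\V_i}\|S_j-S_i\|,\qquad H_i=\max_{j\in\Sel_i}\|X_j-X_i\|,\qquad
\widehat Y_i=\sum_{j\in\Sel_i}W_{ij}Y_j .
\]
The weights $W_{ij}$ are nonnegative, sum to one over $\Sel_i$, and depend only on the sites, the covariates and the tie-breaking variables.

Except in Theorem~\ref{lattice}, the $Z_i$ are independent copies of a triple $(S,X,Y)$, and $S_0$ is the prediction site. The law of $(X,Y)$ may vary with the site in any measurable way. We put
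\[
r(s,x)=\E(Y\mid S=s,X=x),\qquad r_i=r(S_i,X_i),\qquad R_n=\E|\widehat Y_0-r_0| .
\]

Let $\nu$ be the law of $S$. For $0<p<1$ and $\delta>0$, define
\[
\rho_p(s)=\min\{t:\nu(B(s,t))\ge p\},\qquad
A(p,\delta)=\{s:\nu(B(s,\rho_p(s)/2))<\delta p\}.
\]
Thus $\rho_p(s)$ is the radius of a window of mass $p$, and $A(p,\delta)$ is the set of sites where halving this radius leaves almost nothing. The index of the site distribution is
\begin{equation}\label{beta}
\beta(\nu)=\lim_{\delta\downarrow0}\ \limsup_{p\downarrow0}\ \nu(A(p,\delta))\in[0,1].
\end{equation}

\section{Main results}\label{main}

We use the following assumptions.
\begin{itemize}
\item[(H1)] The $Z_i$ are independent copies of $(S,X,Y)$, $0\le Y\le1$, and $\nu$ has no atom.
\item[(H2)] $k=k_n\to\infty$, $k_n/k'_n\to0$, $k'_n/n\to0$, and $\inf_n k'_{n+1}/k'_n>0$.
\item[(H3)] $W_{ij}\le\kappa/k$ for some constant $\kappa$.
\end{itemize}

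\begin{remark}\mbox{}
\begin{enumerate}
\item The absence of atoms in (H1) only says that the sites are distinct.
\item (H2) covers the sequences $k_n\sim n^{\tilde\gamma}$ and $k'_n\sim n^{\gamma}$, $1/2<\tilde\gamma<\gamma<1$, of \cite{ahmed}. Its last condition holds whenever $k'_n$ is nondecreasing.
\item (H3) covers equal weights. Up to the treatment of ties and boundary points, it also covers the weights of these authors, proportional to $K_1((X_i-X_j)/H_i)K_2(\|S_i-S_j\|/h_i)$, when both kernels vanish outside the unit ball and lie between two positive constants on it.
\end{enumerate}
\end{remark}

\begin{theorem}\label{exact}
Under (H1)--(H3),
\[
\limsup_{n\to\infty}R_n\le\beta(\nu).
\]
For every atomless $\nu$ on $\R^N$, every $d\ge1$ and all sequences satisfying (H2), equality holds for some law of $(S,X,Y)$ with site distribution $\nu$. In this law $Y\in\{0,1\}$ is a function of $X$ and is independent of $S$.
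\end{theorem}

The rule is therefore consistent for all covariates and responses if and only if $\beta(\nu)=0$. The worst-case error does not depend on the dimension $d$, the weights or the sequences. The next corollary shows that a density suffices, and that on the line no modulus of continuity weaker than Lipschitz does.

\begin{corollary}\label{dens}
(i) If $\liminf_{t\downarrow0}\nu(B(s,t/2))/\nu(B(s,t))>0$ for $\nu$-almost every $s$, then $\beta(\nu)=0$. This holds whenever $\nu$ has a density.

(ii) If $\psi(t)\to\infty$ as $t\downarrow0$, there is an atomless $\nu$ on $[0,1]$ with $\beta(\nu)=1$ and $\sup_s\nu(B(s,t))\le t\psi(t)$ for all small $t$.
\end{corollary}

A finite example shows what goes wrong. Put sites at $3,3^2,\dots,3^M$. For $i>k'$, the window of $3^i$ contains only smaller sites. Give the site $3^i$ the covariate $3^{-i}$, except for a sparse set of \emph{decoys}, which get the covariate $0$. Seen from an ordinary site $3^i$, the decoys are at covariate distance $3^{-i}$ and the rest of the window is at least twice as far. So if each window holds $k$ decoys, these sites select nothing else.

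The following lemma shows that such concentration requires windows with a nearly empty inner half. Call $i$ \emph{$\delta$-regular} if $B(S_i,h_i/2)$ contains at least $\delta k'$ sites, $S_i$ included. From now on $C$ denotes a constant depending only on $N$ and $d$.

\begin{lemma}\label{stone}
Fix any distinct sites, any covariates and $0<\delta\le1$. Let $G$ be the set of $\delta$-regular indices.

(a) For every $j$, $\sum_{i\in G}\P(j\in\Sel_i)\le Ck/\delta$, where the probability refers to tie-breaking.

(b) If $D\subset\R^d$ is covered by $J$ sets of diameter at most $\eps$, then
\[
\#\{i\in G: X_i\in D,\ H_i>\eps\}\le CJ(n+1)k/(\delta k').
\]
\end{lemma}

On a lattice every index is regular, which gives the next result in the setting of \cite{ahmed}. Let $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$, and attach to $\mathbf i\in\mathcal I_{\mathbf n}$ the site $(i_1/n_1,\dots,i_N/n_N)$.

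\begin{theorem}\label{lattice}
Let $Y_{\mathbf i}=r(X_{\mathbf i})+e_{\mathbf i}$, where the $X_{\mathbf i}$ have a common law under which $r$ is integrable. Let the noise be centered and independent of the covariate field, with $|\mathrm{Cov}(e_{\mathbf i},e_{\mathbf j})|\le c(\|\mathbf i-\mathbf j\|)$ for a bounded function $c$ that tends to zero at infinity. If (H3) holds, $k\to\infty$ and $k/k'\to0$, then
\[
\frac1{\#\mathcal I_{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\E|\widehat Y_{\mathbf i}-r(X_{\mathbf i})|\longrightarrow0 .
\]
\end{theorem}

This conclusion is an average over sites and carries no rate. In exchange, the dependence between the covariates is arbitrary.

\section{The supervised classification rule}\label{class}

Let $Y\in\{0,1\}$. The double nearest neighbor classifier predicts $g_n=\I\{\widehat Y_0>1/2\}$. Write $\mathcal D_n$ for $Z_1,\dots,Z_n$ together with their tie-breaking variables, $L_n=\P(g_n\ne Y_0\mid\mathcal D_n)$ for the probability of error, and $L^*=\E\min(r_0,1-r_0)$ for the Bayes error.

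\begin{corollary}\label{excess}
Theorem~\ref{exact} remains true with $\E L_n-L^*$ in place of $R_n$.
\end{corollary}

The law in Theorem~\ref{exact} is adapted to one pair of sequences, and the failure is shown along a subsequence. For a suitable site distribution both restrictions disappear.

\begin{theorem}\label{one}
Let $\omega_n\to\infty$, however slowly. There is a law on $[0,1]\times[0,1]\times\{0,1\}$ satisfying (H1), in which $Y$ is both a function of $S$ and a function of $X$, with the following property. With probability tending to one, simultaneously for all pairs $(k,k')$ such that
\begin{equation}\label{range}
\omega_nk\le k'\le n/\omega_n,
\end{equation}
every selected neighbor $j\in\Sel_0$ has the wrong label $Y_j=1-Y_0$.
\end{theorem}

Hence $\E L_n\to1$ while $L^*=0$, for any weights and any data-driven choice of $(k,k')$ in the range \eqref{range}. For the same law, Stone's theorem shows that the ordinary $k$-NN rule, with $k\to\infty$ and $k/n\to0$, has error tending to zero whether it uses $S$, $X$ or the pair $(S,X)$. Any sequences with $k/k'\to0$ and $k'/n\to0$ satisfy \eqref{range} for some $\omega_n$. With $\omega_n=\log n$, a single law defeats all exponents $\tilde\gamma<\gamma<1$.

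\section{Choosing the numbers of neighbors}\label{cv}

In their soil study, \cite{ahmed} choose $(k,k')$ by leave-one-out cross-validation. For the ordinary rule this method was analyzed by \cite{li} and \cite{azadkia}. For the double rule it can do what no sequence in (H2) does. Take equal weights and let $\widehat\lambda$ minimize
\[
CV(\lambda)=\frac1n\sum_{i=1}^n\bigl(Y_i-\widehat Y_i^{\lambda}\bigr)^2
\quad\text{over}\quad
\Lambda_n=\{(k,k'):\sqrt n\log n\le k\le k'\le n-1\},
\]
where, for $i\ge1$, $\widehat Y_i^\lambda$ is computed from the other $n-1$ observations of $\mathcal D_n$. Recall that $T_n\to0$ almost completely (a.co.) if $\sum_n\P(|T_n|>t)<\infty$ for all $t>0$.

\begin{theorem}\label{loo}
Under (H1) alone,
\[
\E\bigl[(\widehat Y_0^{\widehat\lambda}-r_0)^2\mid\mathcal D_n\bigr]\longrightarrow0\quad a.co.
\]
If $Y\in\{0,1\}$, the corresponding classifier satisfies $L_n-L^*\to0$ a.co.
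\end{theorem}

By Theorem~\ref{one}, this fails if the search is restricted to any range of the form \eqref{range}. The proof uses the candidates with a bounded ratio $k'/k$.

\begin{lemma}\label{ratio}
Assume (H1), equal weights, $k\to\infty$, $k/n\to0$, and $k'=Qk$ for a fixed integer $Q\ge2$. Then $\lim_{Q\to\infty}\limsup_{n\to\infty}R_n=0$.
\end{lemma}

\section{Conclusion}\label{concl}

Composing two Euclidean nearest neighbor selections does not preserve universal consistency. The obstruction lies in the sites alone and is measured exactly by $\beta(\nu)$. It is absent for lattices and for sites with a density, so the examples do not contradict the lattice theory of \cite{ahmed}. For general sites, cross-validation removes it when bounded ratios $k'/k$ are among the candidates. We have not treated dependent observations at random sites, and the positive results leave out kernels that violate (H3).

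\section{Appendix}

\subsection*{Technical lemmas}

We use three standard facts. The first two are due to \cite{stone}; see also \citet[Chapter 10]{bd}.
\begin{itemize}
\item[(F1)] $\R^d\setminus\{0\}$ is a union of finitely many Borel cones, say $\gamma_d$, such that $\|x-y\|<\|x\|$ whenever $x,y$ lie in one cone and $\|y\|\le\|x\|$.
\item[(F2)] If the $(S_i,T_i)$ are i.i.d., $T_i$ is bounded, $k'\to\infty$ and $k'/n\to0$, then $k'^{-1}\sum_{j\in\V_0}T_j\to\E(T_0\mid S_0)$ in $L^1$.
\item[(F3)] A sum of independent Bernoulli variables with mean $\mu$ is at most $\mu/2$ with probability at most $\min(4/\mu,e^{-\mu/8})$.
\end{itemize}

Our counterexamples place rare, heavily selected points at infinitely many scales. This scheme goes back to \cite{preiss} and is used by \cite{cg} and \cite{pestov}. There the rare points attract their neighbors because the space is infinite dimensional. Here they do so because the windows are one-sided.

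Given positive integers $b_1,b_2,\dots$, put $\eps_m=\prod_{l\le m}(10b_l)^{-1}$. For a sequence of digits $\xi_m\in\{0,\dots,b_m\}$, write $[\xi]=\sum_m\eps_m\xi_m\in[0,1]$.

\begin{lemma}\label{digits}
The map $\xi\mapsto[\xi]$ is strictly increasing for the lexicographic order. Suppose that $\xi'$ agrees with $\xi$ before place $m$. Suppose that $\xi''$ either does not, or satisfies $|\xi''_m-\xi_m|>|\xi'_m-\xi_m|$. Then $[\xi']$ is strictly closer to $[\xi]$ than $[\xi'']$ is.
\end{lemma}

\noindent\emph{Proof.} We have $\sum_{l>m}\eps_lb_l\le\eps_m/9$. So for two sequences agreeing before place $m$,
\begin{equation}\label{tail}
\bigl|[\xi']-[\xi]-\eps_m(\xi'_m-\xi_m)\bigr|\le\eps_m/9 .
\end{equation}
Such sequences are at distance at most $\eps_{m-1}/9$, while by \eqref{tail} sequences that differ before place $m$ are at distance at least $8\eps_{m-1}/9$. All the assertions follow. \hfill$\square$

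\begin{lemma}\label{onesided}
Assume (H1) and (H2), and let $\eta>0$. There are arbitrarily large $n$ for which some Borel function $a:\R^N\to\{0,\dots,\bar a\}$, with $\bar a$ finite, satisfies
\[
\P\bigl(\#\{j\in\V_0:a(S_j)\ge a(S_0)\}\le\eta k'\bigr)\ge\beta(\nu)-\eta .
\]
\end{lemma}

\noindent\emph{Proof.} Fix $\delta>0$. Since $A(p,\delta)$ increases with $\delta$, there are arbitrarily small $p$ for which $A=A(p,\delta)$ has $\nu(A)\ge\beta(\nu)-\eta/4$. Let $n$ be the least integer with $k'_n/n\le p/2$. Then $n\ge2/p$. By minimality and the last part of (H2), $k'=k'_n\ge c_0np$, where $c_0>0$ depends only on the sequence.

The function $\rho=\rho_p$ is positive and $1$-Lipschitz. Put $a=\lfloor\log_2\rho\rfloor$ and
\[
T(s)=\{t\in B(s,\rho(s)):a(t)\ge a(s)\}.
\]
If $t\in T(s)$, then $\rho(t)/2\le\rho(s)\le2\rho(t)$. Fix $t$ and cover $B(t,2\rho(t))$ by $C$ sets of diameter at most $\rho(t)/4$. If one of them contains a point $s\in A$ with $t\in T(s)$, it lies in $B(s,\rho(s)/2)$ and so has mass less than $\delta p$. Hence $\nu\{s\in A:t\in T(s)\}\le C\delta p$. By Fubini's theorem,
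\[
\E\bigl[\I\{S_0\in A\}\,\#\{1\le j\le n:S_j\in T(S_0)\}\bigr]\le C\delta np\le C\delta k'/c_0 .
\]
Take $\delta$ so small that $C\delta/(c_0\eta)\le\eta/4$. By Markov's inequality, the count is at most $\eta k'$ with probability at least $\beta(\nu)-\eta/2$.

Since $np\ge2k'$, (F3) gives $\P(h_0>\rho(S_0))\le2/k'$, which is at most $\eta/4$ for small $p$. Finally, truncate $a$ to a finite interval of integers that contains $a(S_0),\dots,a(S_n)$ with probability at least $1-\eta/4$, and shift this interval to start at zero. \hfill$\square$

\subsection*{Proof of Lemma~\ref{stone}}

The number $h_i$ is the least radius of a closed ball around $S_i$ that contains at least $k'+1$ sites. Therefore
\begin{equation}\label{lip}
|h_i-h_l|\le\|S_i-S_l\|,
\end{equation}
and $B^\circ(S_i,h_i)$ contains at most $k'$ sites.

We group the regular indices as in a Whitney decomposition. Call $\lfloor\log_2h_i\rfloor$ the \emph{scale} of $i$. For each integer $a$, partition $\R^N$ into congruent cubes of diameter $2^{a-1}$. A \emph{cell} is a nonempty set formed by all regular indices of one scale $a$ whose sites lie in one cube of that partition. Any two members of a cell belong to each other's windows.

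\emph{Step 1: there are at most $C(n+1)/(\delta k')$ cells.} Choose one index $i$ in each cell, and count the pairs $(i,l)$ with $S_l\in B(S_i,h_i/2)$. Each cell gives at least $\delta k'$ pairs. For a given $l$, \eqref{lip} forces $2h_l/3\le h_i\le2h_l$ and $\|S_i-S_l\|\le h_l$. So each $l$ occurs in at most $C$ pairs.

\emph{Step 2: at most $C/\delta$ cells meet $G_j=\{i\in G:j\in\V_i\}$.} Take $S_j$ as the origin. For $i\in G_j$ we have $\|S_i\|\le h_i$, so each scale contributes at most $C$ cells. It remains to count the scales.

By \eqref{lip}, $h_i\ge h_j/2$. The indices with $h_i\le10h_j$ thus have at most six scales. The others satisfy $0.9h_i\le\|S_i\|\le h_i$. Divide them into $C$ classes such that, within a class, the scales are congruent modulo $4$ and the unit vectors $S_i/\|S_i\|$ have pairwise inner products at least $0.9$. In one class keep one index of each scale, and let $i$ be the one of largest scale. The radii of two kept indices differ by a factor greater than $8$.

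For a kept $l$ and $t\in B(S_l,h_l/2)$ we have $0.4h_l\le\|t\|\le1.5h_l$. These balls are therefore pairwise disjoint. If $l\ne i$, then also
\[
\langle t,S_i\rangle\ge(0.9\|S_l\|-0.5h_l)\|S_i\|\ge0.27h_lh_i ,
\]
and so
\[
\|t-S_i\|^2\le\|S_i\|^2-0.54h_lh_i+2.25h_l^2<h_i^2 .
\]
Thus all these balls, including that of $i$, lie in $B^\circ(S_i,h_i)$. Each contains at least $\delta k'$ sites, so the class has at most $1/\delta$ scales.

\emph{Step 3: selections within a cell.} Condition on the windows and fix a cell $\Gamma$. Place the cones of (F1) at $X_j$. Suppose that $k+1$ members of $\Gamma$ with covariates in one cone all select $j$. The one farthest from $X_j$ then has $k$ members of its window strictly closer than $j$, which is impossible. So each cone contributes at most $k$.

Next, suppose that $m\ge1$ members of $\Gamma\cap G_j$ have covariate equal to $X_j$. Each has at least $m$ members of its window at distance zero, $j$ included, and selects $j$ with probability at most $k/m$. The cell thus contributes at most $(\gamma_d+1)k$ in all. With Step 2 this proves (a).

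If more than $k$ members of a cell have covariates in one set of diameter at most $\eps$, they all have $H_i\le\eps$. Each cell thus contributes at most $Jk$ indices to the count in (b), and Step 1 completes the proof. \hfill$\square$

\subsection*{Proofs of Theorem~\ref{exact} and Corollary~\ref{excess}}

\subsubsection*{Upper bound}

Put $\Delta_i=k^{-1}\sum_{j\in\Sel_i}|r_j-r_i|$ and fix $0<\delta\le1$. We first show that
\begin{equation}\label{bias}
\frac1{n+1}\,\E\sum_{i\in G}\Delta_i\longrightarrow0 .
\end{equation}
Let $\varphi$ be continuous with compact support. By Lemma~\ref{stone}(a), replacing $r$ by $\varphi$ changes the left side by at most $(1+C/\delta)\,\E|r-\varphi|(S,X)$, which can be made arbitrarily small. As $\varphi$ is bounded and uniformly continuous, it suffices to show that, for each $\eps>0$, the expected number of $i\in G$ with $h_i>\eps$ or $H_i>\eps$ is $o(n)$. For $h_i$ this follows from $k'/n\to0$. For $H_i$ it follows from $k/k'\to0$ and Lemma~\ref{stone}(b), with $D$ a ball of probability close to one. This proves \eqref{bias}.

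Given the sites, covariates and tie-breaking variables, $\sum_jW_{0j}(Y_j-r_j)$ is centered with variance at most $\kappa/k$. By exchangeability and \eqref{bias},
\begin{equation}\label{good}
\E\bigl[|\widehat Y_0-r_0|\,\I\{0\in G\}\bigr]\le\sqrt{\kappa/k}+\kappa\,\E\bigl[\Delta_0\I\{0\in G\}\bigr]\longrightarrow0 .
\end{equation}

Now let $p=k'/(2n)$ and condition on $S_0=s\notin A(p,4\delta)$. The number of other sites in $B^\circ(s,\rho_p(s))$ has mean at most $k'/2$. By Chebyshev's inequality, $h_0\ge\rho_p(s)$ except with probability at most $2/k'$. The number in $B(s,\rho_p(s)/2)$ has mean at least $2\delta k'$, so it is at least $\delta k'$ except with probability at most $2/(\delta k')$. Hence
\[
\limsup_n\P(0\notin G)\le\limsup_{p\downarrow0}\nu(A(p,4\delta)).
\]
Since $|\widehat Y_0-r_0|\le1$, combining this with \eqref{good} and letting $\delta\downarrow0$ gives $\limsup R_n\le\beta(\nu)$. The same argument applies to classification, because
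\[
\E L_n-L^*=\E\bigl[|2r_0-1|\,\I\{g_n\ne\I\{r_0>1/2\}\}\bigr]\le\E\min\bigl(1,2|\widehat Y_0-r_0|\bigr).
\]

\subsubsection*{Construction of the extremal law}

It suffices to take $d=1$. We define $\tau_m,n_m,q_m$ and functions $a_m$ recursively, starting from $\tau_1=1/2$. At step $m$ put
\[
\pi_m=\tau_m\prod_{l<m}\frac{\tau_l}{q_l},\qquad \eta_m=\frac{\pi_m}{m},\qquad \tau_{m+1}=\frac{\eta_m}2 .
\]
Then $\tau_{m+1}\le\tau_m/2$, so that $\sum_{l>m}\tau_l\le\eta_m$.

The map $(a_1,\dots,a_{m-1})$ has finitely many level sets. Apply (F2) to their indicators. For all large $n$, with probability at least $1-1/m$, at least half of the sites in $\V_0$ lie in the level set of $S_0$. By Lemma~\ref{onesided} with $\eta=\eta_m$, choose such an $n=n_m$, larger than the previous ones, and a function $a_m$ with values in $\{0,\dots,\bar a_m\}$. Take $n_m$ so large that $k\ge m$ and $q_m=\lfloor\pi_mk'/(4k)\rfloor\ge1$. At this sample size,
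\begin{equation}\label{qm}
4k/\pi_m\le k'/q_m\le8k/\pi_m .
\end{equation}

Let $S\sim\nu$, the \emph{flags} $F_m\sim\mathrm{Bernoulli}(\tau_m)$, and the variables $U_m$, uniform on $\{1,\dots,q_m\}$, all be independent. Almost surely only finitely many flags equal one. With $b_m=3^{\bar a_m+1}(q_m+1)$, set
\[
\xi_m=3^{\bar a_m+1}U_m+(1-F_m)\,3^{\bar a_m-a_m(S)},\qquad X=[\xi],\qquad Y=\sum_mF_m \bmod 2 .
\]
We have $F_m=1$ exactly when $3^{\bar a_m+1}$ divides $\xi_m$. So $Y$ is a Borel function of $X$, and it is independent of $S$. In particular $r_0=Y_0$ and $L^*=0$.

\subsubsection*{Lower bound}

Take $n=n_m$, and let a superscript $j$ refer to observation $j$. Let $\Omega_m$ be the event that
\begin{itemize}
\item at most $\eta_mk'$ indices $j\in\V_0$ have $a_m(S_j)\ge a_m(S_0)$;
\item at least $k'/2$ indices $j\in\V_0$ have $a_l(S_j)=a_l(S_0)$ for all $l<m$;
\item $F^0_l=0$ for all $l\ge m$.
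\end{itemize}
Then $\P(\Omega_m)\ge\beta(\nu)-\eta_m-1/m-2\tau_m$. Condition on the sites, on $\V_0$ and on $Z_0$, and suppose that $\Omega_m$ holds.

Call $j\in\V_0$ a \emph{decoy} if $\xi^j$ agrees with $\xi^0$ before place $m$, $U^j_m=U^0_m$ and $F^j_m=1$. Each index in the second item is a decoy with probability at least $\pi_m/q_m$, independently of the others. By \eqref{qm} and (F3), there are at least $k$ decoys except with probability at most $2/k\le2/m$.

Put $v=3^{\bar a_m-a_m(S_0)}$. A decoy has $|\xi^j_m-\xi^0_m|=v$. This difference is at least $2v$ if $U^j_m\ne U^0_m$. It is also at least $2v$ if $U^j_m=U^0_m$, $F^j_m=0$ and $a_m(S_j)<a_m(S_0)$. Suppose that there are at least $k$ decoys. By Lemma~\ref{digits}, every selected $j$ then has $U^j_m=U^0_m$, and either is a decoy or has $a_m(S_j)\ge a_m(S_0)$.

A decoy with $F_l^j=0$ for all $l>m$ has label $1-Y_0$. So a selected $j$ with $Y_j=Y_0$ must have $U^j_m=U^0_m$, together with $a_m(S_j)\ge a_m(S_0)$ or $F^j_l=1$ for some $l>m$. The conditional mean number of $j\in\V_0$ with these properties is at most $2\eta_mk'/q_m\le16k/m$. By (H3),
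\[
\E\bigl[(1-|\widehat Y_0-Y_0|)\,\I_{\Omega_m}\bigr]\le(2+16\kappa)/m .
\]
Hence both $R_{n_m}$ and $\E L_{n_m}\ge\P(|\widehat Y_0-Y_0|>1/2)$ are at least $\beta(\nu)-o(1)$. \hfill$\square$

\subsection*{Proof of Corollary~\ref{dens}}

(i) If $s\in A(p,\delta)$, the ratio in the statement is less than $\delta$ at $t=\rho_p(s)$. On the support of $\nu$, $\rho_p(s)\to0$ as $p\downarrow0$. By Fatou's lemma, $\limsup_p\nu(A(p,\delta))$ is at most the mass of the set where the lower limit of the ratio is at most $\delta$. This mass tends to zero with $\delta$. If $\nu$ has a density, the ratio tends to $2^{-N}$ for $\nu$-almost every $s$, by Lebesgue's differentiation theorem.

(ii) Let $\nu$ be the law of $[\sigma]$ with independent digits. The digit $\sigma_{2m-1}$ is uniform on $\{0,\dots,b_{2m-1}\}$. The digit $\sigma_{2m}$ is uniform on $\{3,3^2,\dots,3^m\}$, and $b_{2m}=3^m$.

All cylinders of length $l$ in the support have the same mass $w_l$, and $w_l\to0$. Moreover $w_l/\eps_l\le\Theta_l:=\prod_{u\le l}(10\cdot3^u)$, whatever the $b_{2m-1}$. These cylinders are at least $8\eps_l/9$ apart, so a ball of radius $t\ge\eps_l$ meets at most $4t/\eps_l$ of them and has mass at most $4\Theta_lt$. Choose $b_{2m-1}$ so large that $\psi(t)\ge4\Theta_{2m+1}$ for $t<\eps_{2m-1}$. The required bound then holds on each interval $[\eps_{2m+1},\eps_{2m-1})$.

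Let $p=w_{2m-1}/\sqrt m$, and let $s$ have $\sigma_{2m}=3^i$ with $i\ge\sqrt m$. The points that agree with $s$ before place $2m$, and whose digit there is at most $3^i$, have mass at least $p$. By \eqref{tail}, $\rho_p(s)\le3^i\eps_{2m}$. The points of the support outside the cylinder of length $2m$ of $s$ are at distance at least $(2\cdot3^{i-1}-1/9)\eps_{2m}>\rho_p(s)/2$. So $\nu(B(s,\rho_p(s)/2))\le w_{2m}=p/\sqrt m$. For $m>\delta^{-2}$ this gives $\nu(A(p,\delta))\ge1-1/\sqrt m$, and thus $\beta(\nu)=1$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{lattice}}

Put $\alpha=2\sqrt N$. In a finite arithmetic progression, the number of terms within $h$ of a given term is at most $3\alpha$ times the number within $h/\alpha$. The ball $B(s,h)$ lies in the cube of half-side $h$ around $s$, and the cube of half-side $h/\alpha$ lies in $B(s,h/2)$. Every index is therefore $\delta$-regular with $\delta=(3\alpha)^{-N}$.

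The proof of \eqref{bias} now applies with $\varphi$ a function of $x$ alone. No control of $h_i$ is needed, and the remaining steps use only Lemma~\ref{stone} and the common law of the covariates. By (H3), the average bias tends to zero. Given the covariates and the tie-breaking variables, for every $t>0$,
\[
\mathrm{Var}\Bigl(\sum_{\mathbf j}W_{\mathbf{ij}}e_{\mathbf j}\Bigr)\le\frac\kappa k(2t+1)^N\sup c+\sup_{u>t}c(u).
\]
Let $k\to\infty$ and then $t\to\infty$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{one}}

\subsubsection*{The law}

Decreasing $\omega_n$ strengthens the claim, and its first terms are irrelevant. So we may assume that $\omega_n=u_n^2\le n$, where the positive integers $u_n$ are nondecreasing and tend to infinity. Put
\[
\tau_l=2^{-l-1}\big/\max\bigl(\{1\}\cup\{n:u_n<l\}\bigr).
\]
Then $\sum_l\tau_l\le1/2$ and $n\sum_{l>u_n}\tau_l\le2^{-u_n}$. Let $n_1=M_1=1$. For $m\ge2$ put
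\[
c_m=m^{-5}\prod_{l<m}\frac1{lM_l}\prod_{l\le m^2}\tau_l ,
\]
choose $n_m>n_{m-1}$ with $u_{n_m}\ge2m/c_m$, and set $M_m=n_m^3$.

Take independent variables $F_m\sim\mathrm{Bernoulli}(\tau_m)$ and $I_m$, where $\P(I_m=0)=1-1/m$ and $\P(I_m=i)=1/(mM_m)$ for $1\le i\le M_m$. With $b_m=3^{M_m}+1$, define
\begin{gather*}
\sigma_m=3^{I_m}+F_m,\qquad \xi_m=(1-F_m)\,3^{M_m-I_m},\\
S=[\sigma],\qquad X=[\xi],\qquad Y=\sum_mF_m\bmod2 .
\end{gather*}
The digit $\sigma_m$ determines $(I_m,F_m)$, and $\xi_m$ determines $F_m$. So $Y$ is a function of $S$ and a function of $X$. Since $\prod_{m\ge2}(1-1/m)=0$, the law of $S$ has no atom.

\subsubsection*{The first selection}

Let $n_m\le n<n_{m+1}$ with $m\ge2$, and let $\ell$ be the first index $l\ge m$ with $I^0_l\ne0$. We have $\P(\ell=m)=1/m$ and $\P(\ell>m^2)=(m-1)/m^2$. So, with probability tending to one,
\[
m<\ell\le m^2,\qquad I^0_\ell\ge1+M_\ell/m,\qquad F^0_l=0\ \text{ for all }l\ge m .
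\]
Condition on such a $Z_0$. All the bounds below are uniform in it.

Call $j\ge1$ a \emph{sibling} if $(I^j_l,F^j_l)=(I^0_l,F^0_l)$ for $l<\ell$ and $1\le I^j_\ell<I^0_\ell$. This has probability at least
\[
\prod_{l<m}\frac1{lM_l}\cdot\frac{m-1}{\ell-1}\cdot\prod_{l<\ell}\tau_l\cdot\frac1{\ell m}\ \ge\ c_m\ \ge\ \frac{2m}{\omega_n}.
\]
By (F3), there are at least $n/\omega_n$ siblings except with probability at most $2/m$. Since $M_\ell\ge(n+1)^3$, the nonzero values among $I^0_\ell,\dots,I^n_\ell$ are distinct except with probability at most $1/(n+1)$. Assume both events.

Consider an observation that agrees with $\sigma^0$ before place $\ell$ but is not a sibling. Either $I^j_\ell=0$, so that $\sigma^j_\ell\le2$, or $I^j_\ell>I^0_\ell$, so that $\sigma^j_\ell\ge3\sigma^0_\ell$. A sibling has $3\le\sigma^j_\ell<\sigma^0_\ell$. By Lemma~\ref{digits}, the sites nearest to $S_0$ are those of the siblings, in decreasing order of $I^j_\ell$. For every $k'\le n/\omega_n$, the window consists of the first $k'$ siblings in this order.

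\subsubsection*{The second selection}

Note that $u_n\ge m^2\ge\ell$. Call a sibling a \emph{decoy} if $F^j_\ell=1$ and $I^j_l=F^j_l=0$ for $\ell<l\le u_n$. These variables are independent of those that determine the siblings, their order and the two events above. So the siblings are decoys independently, with probability
\[
\theta=\tau_\ell\prod_{\ell<l\le u_n}\Bigl(1-\frac1l\Bigr)(1-\tau_l)\ge\frac{c_m}{2u_n}\ge\frac m{\omega_n}.
\]
By (F3), the probability that, for some $k\le n/\omega_n^2$, the first $k\omega_n$ siblings contain fewer than $k$ decoys is at most $\sum_{k\ge1}e^{-mk/8}$, which tends to zero. Also, except with probability at most $2^{-u_n}$, we have $F^j_l=0$ for all $1\le j\le n$ and $l>u_n$. Discard these two exceptional events.

Let $(k,k')$ satisfy \eqref{range}. The window contains at least $k$ decoys, and all its members agree with $\xi^0$ before place $\ell$. A sibling with $F^j_\ell=1$ has $\xi^j_\ell=0$, and one with $F^j_\ell=0$ has $\xi^j_\ell\ge3\xi^0_\ell>0$. By Lemma~\ref{digits}, the former are closer to $X_0$ than the latter.

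The siblings with $\xi^j_\ell=0$ lie to the left of $X_0$, so the lexicographically largest are the closest. Among them, exactly the decoys take the largest possible value $3^{M_l}$ at every place $\ell<l\le u_n$. Hence only decoys are selected. The flags of a decoy differ from those of $Z_0$ at place $\ell$ alone, so its label is $1-Y_0$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{ratio}}

We have $R_n\le k^{-1/2}+\E\Delta_0$. Let $\mu_s$ be the conditional law of $X$ given $S=s$, and put
\begin{gather*}
\varrho(s,x)=\sup\{t\ge0:\mu_s(B^\circ(x,t))\le1/Q\},\\
\Phi_Q(s,x)=Q\int_{B(x,\varrho(s,x))}|r(s,y)-r(s,x)|\,\mu_s(dy).
\end{gather*}

\emph{Step 1: $\limsup_n\E\Delta_0\le\E\min(1,\Phi_Q(S,X))$.} Take a subsequence attaining the upper limit. Let $D$ range over the balls with rational center and radius, and $z$ over the rationals. By (F2), the window averages of $\I_D(X_j)$ and $\I_D(X_j)|r_j-z|$ converge in $L^1$ to $\mu_{S_0}(D)$ and $\int_D|r(S_0,y)-z|\,\mu_{S_0}(dy)$. Along a further subsequence, all these limits hold almost surely.

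Fix an outcome where they hold, write $(s,x)=(S_0,X_0)$, and let $t>t'>\varrho(s,x)$. Some rational ball lies between $B(x,t')$ and $B(x,t)$. Its $\mu_s$-mass exceeds $1/Q$, so eventually $H_0\le t$. For every rational ball $D\supset B(x,t)$ it follows that
\[
\limsup\Delta_0\le|z-r(s,x)|+Q\int_D|r(s,y)-z|\,\mu_s(dy).
\]
Let $z\to r(s,x)$, and let $D$ shrink to $B(x,\varrho(s,x))$. This gives $\limsup\Delta_0\le\Phi_Q(s,x)$. Since $\Delta_0\le1$, Fatou's lemma completes the step.

\emph{Step 2: for each $s$, $\Phi_Q(s,\cdot)\to0$ in $\mu_s$-probability as $Q\to\infty$.} Drop $s$ from the notation and put $B_x=B(x,\varrho(x))\setminus\{x\}$. We use the reverse-ball argument of \cite{dg}, in a form that allows ties.

Fix $y$, and let $E$ be the part of $\{x:y\in B_x\}$ that lies in one cone of (F1) placed at $y$. For $x\in E$, the points of $E$ no farther from $y$ than $x$ lie in $B^\circ(x,\varrho(x))$, which has mass at most $1/Q$. The set $E$ is a countable increasing union of such sets, so $\mu(E)\le1/Q$. By Fubini's theorem, for $f\ge0$,
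\begin{equation}\label{rev}
\int Q\int_{B_x}f\,d\mu\ \mu(dx)\le\gamma_d\int f\,d\mu .
\end{equation}
For $\varphi$ continuous with compact support,
\[
\Phi_Q(x)\le Q\int_{B_x}|r-\varphi|\,d\mu+Q\mu(B_x)\Bigl(|r-\varphi|(x)+\sup_{\|y-x\|\le\varrho(x)}|\varphi(y)-\varphi(x)|\Bigr).
\]
By \eqref{rev}, the first term has mean at most $\gamma_d\|r-\varphi\|_{L^1(\mu)}$. The factor $Q\mu(B_x)$ has mean at most $\gamma_d$, so it is bounded in probability uniformly in $Q$. The supremum tends to zero on the support of $\mu$, where $\varrho(x)\to0$. As $\|r-\varphi\|_{L^1(\mu)}$ can be made arbitrarily small, Step 2 follows.

Dominated convergence in $s$ now proves the lemma. \hfill$\square$

\subsection*{Proof of Theorem~\ref{loo}}

We use the inequality of \cite{mcd}. If a function of $n$ independent variables changes by at most $c$ when one variable is replaced, then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(nc^2))$.

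Fix $\lambda=(k,k')\in\Lambda_n$ and let $\mathcal R(\lambda)=\E[(Y_0-\widehat Y_0^\lambda)^2\mid\mathcal D_n]$. Replace or delete one observation, together with its tie-breaking variables. For any other query, the old and new windows share at least $k'-1$ unchanged members. The $k-1$ best ranked of these are selected in both cases, so the prediction changes by at most $1/k$.

A replacement therefore changes $\mathcal R(\lambda)$ by at most $2/k$, and $CV(\lambda)$ by at most $2/k+1/n\le3/k$. The bound for a deletion gives $|\E\,CV(\lambda)-\E\mathcal R(\lambda)|\le2/k$. Since $k\ge\sqrt n\log n$, all the quantities $CV(\lambda)$ and $\mathcal R(\lambda)$, $\lambda\in\Lambda_n$, are within $t$ of their means, except with probability at most $4n^2\exp(-2t^2\log^2n/9)$. This bound is summable in $n$. Outside the exceptional event,
\[
\mathcal R(\widehat\lambda)\le\min_{\lambda\in\Lambda_n}\E\mathcal R(\lambda)+3t+\frac4{\sqrt n\log n}.
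\]

Now $\mathcal R(\lambda)=\E(Y_0-r_0)^2+\E[(\widehat Y_0^\lambda-r_0)^2\mid\mathcal D_n]$. For fixed $Q$ and $k=\lceil\sqrt n\log n\rceil$, the pair $(k,Qk)$ eventually lies in $\Lambda_n$. Since $|\widehat Y_0^\lambda-r_0|\le1$, Lemma~\ref{ratio} shows that $\min_\lambda\E\mathcal R(\lambda)\to\E(Y_0-r_0)^2$. This proves the first assertion. The second follows from
\[
0\le L_n-L^*\le2\,\E\bigl[|\widehat Y_0^{\widehat\lambda}-r_0|\mid\mathcal D_n\bigr]
\]
and the Cauchy--Schwarz inequality. \hfill$\square$

\end{document}
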